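\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wid}{width}

\begin{document}
\title[Switching controllability]{On the switching controllability of laminated beams and of linear systems with finitely many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the three Venttsel-type boundary controls of a laminated beam can be operated one at a time, and we answer through two general results. First, a linear semigroup system on a Hilbert space with $N$ scalar admissible inputs that is null controllable in time $T_0$ remains null controllable, in any time greater than $N(N+1)T_0/2$, when the inputs act one after another. No analyticity is needed, and the constant is optimal for controls with finitely many switches. Second, consider an exactly controllable, time-reversible hyperbolic system in one space dimension, any two of whose speeds are identical or differ almost everywhere. Its threshold time for control with finitely many switches is the sum of all travel times. Under the same condition on the speeds, the laminated beam is exactly controllable in the domain of its generator, with two switches, above the sharp threshold $2\tau_1+4\tau_2$, where $\tau_1,\tau_2$ are the shear and bending travel times. For the undamped beam, two fixed combinations of the controls never give null controllability in that space.
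\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The laminated beam of Hansen and Spies \cite{HS} consists of two Timoshenko layers that slip along a thin adhesive. Let $w$ be the transverse displacement, and let $\xi$ and $s$ be the rotation and slip variables used in \cite{BCL}. On $(0,L)\times(0,T)$ they satisfy
\begin{equation}\label{beam}
\begin{cases}
\rho_1w_{tt}-\big(k(w_x+\xi+s)\big)_x=0,\\
\rho_2\xi_{tt}-(b\xi_x)_x+k(w_x+\xi+s)=0,\\
\rho_2s_{tt}-(bs_x)_x+3k(w_x+\xi+s)+\gamma s+\beta s_t=0.
\end{cases}
\end{equation}
The left end is clamped. The right end carries three controls in dynamic conditions of Venttsel type:
\begin{equation}\label{bc}
\begin{cases}
w=\xi=s=0,&x=0,\\
w_{tt}+w_x+\xi+s=u_1(t),&x=L,\\
\xi_{tt}+\xi_x=u_2(t),\qquad s_{tt}+s_x=u_3(t),&x=L.
\end{cases}
\end{equation}
The coefficients $\rho_1,\rho_2,k,b\in C^1[0,L]$ are positive. The adhesive stiffness and damping $\gamma,\beta\in L^\infty(0,L)$ are nonnegative. The wave speeds and travel times are
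\[
c_1=\sqrt{k/\rho_1},\qquad c_2=\sqrt{b/\rho_2},\qquad \tau_i=\int_0^L\frac{dx}{c_i(x)}.
\]
We assume throughout that
\begin{equation}\label{speeds}
\text{either } c_1\equiv c_2,\quad\text{or } c_1\ne c_2 \text{ almost everywhere.}
\end{equation}
This holds for all constant coefficients.

Bautista, Capistrano-Filho and L\'imaco \cite{BCL} studied \eqref{beam}--\eqref{bc} with constant coefficients, $\beta=0$ and all three controls. They asked whether fewer controls suffice, and conjectured that one could be eliminated. We shall see that in their functional setting no control can be removed permanently. The number of controls \emph{in use at a given instant} is a different matter, and it leads to the following question.

\medskip
\noindent\textbf{Switching controllability problem:} \textit{If a system can be brought to rest by several controls acting together, can it be brought to rest when only one of them acts at a time? How much time does this require?}

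\subsection{Background}
Coupled wave equations with few fixed boundary controls are usually controllable only in smaller spaces and under spectral or arithmetic conditions. See \cite{ACGW} for the Timoshenko beam and \cite{AdT} for systems with a common speed. For a composite beam with point connectors, Ammari and Sini \cite{AS} recently proved that one boundary force never gives exact controllability in the energy space. Minimal times for first-order hyperbolic systems with simultaneously acting controls are studied in \cite{CN,HO}.

Zuazua \cite{Zua} began the systematic study of switching controls, treating finite-dimensional systems and the heat equation. Chaves-Silva, Ervedoza and Souza \cite{CES} showed that null controllability implies switching null controllability for a class of analytic semigroups, with control spaces that may be infinite-dimensional. These are the closest general results to ours. Both rely on analyticity in time, which hyperbolic equations lack.

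For waves, the results known to us concern particular equations. Gugat \cite{Gug} controls a string by switching between its ends, and Agresti, Andreucci and Loreti \cite{AAL} characterize the schedules that work for a string. Gugat and Sigalotti \cite{GS} stabilize stars of strings by switching feedback. He \cite{He} treats wave equations under geometric conditions. We know of no earlier general theorem for systems with a positive minimal control time.

\subsection{Main results and outline of the paper}
Spaces are complex. For a real system with real data, real parts give real controls. Consider
\begin{equation}\label{abs}
z'=Az+Bu,\qquad z(0)=z_0,\qquad u=(u_1,\dots,u_N)\in L^2(0,T)^N,
\end{equation}
where $A$ generates a $C_0$-semigroup on a Hilbert space $X$ and $B\in\mathcal L(\C^N,D(A^*)')$. Put
\[
S(t)=e^{tA^*},\qquad y(t)=B^*S(t)W\in\C^N.
\]
We call $y$ the output of $W$. We assume that $B$ is \emph{admissible}: the map $W\mapsto y$ extends from $D(A^*)$ to a bounded map $X\to L^2(0,T)^N$. Then \eqref{abs} is well posed in $C([0,T];X)$, see \cite[Chapter 4]{TW}.

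We call $u$ a \emph{switching control} if $(0,T)$ can be cut into finitely many intervals, on each of which all components of $u$ but at most one vanish. In our positive results the subdivision is independent of the data. In our negative results it may depend on the data.

\begin{theorem}\label{thmA}
Let $N\ge1$ and $\nu=N(N+1)/2$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{abs} is null controllable in time $T_0$. Let $0=t_0<\dots<t_N=T$ satisfy $t_j-t_{j-1}>jT_0$ for every $j$. Then each $z_0\in X$ can be steered to $0$ at time $T$ by a control with $\|u\|_{L^2}\le C\|z_0\|$ and
\begin{equation}\label{seq}
u_j=0\quad\text{outside }(t_{j-1},t_j),\qquad j=1,\dots,N.
\end{equation}
In particular, $N-1$ switches suffice for every $T>\nu T_0$.
\item[(b)] For every $0<\kappa<\nu$ there is a system \eqref{abs}, with $A$ skew-adjoint, that is exactly controllable in some time $T_0$ and has a state that no switching control steers to $0$ in time $\kappa T_0$.
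\end{enumerate}
\end{theorem}

Theorem \ref{thmA} gives the worst case over all systems. In the following class we can find the threshold of each individual system.

\begin{definition}\label{hypdef}
System \eqref{abs} is \emph{reversible hyperbolic} if $S$ is a group and $X$ can be identified, by an isomorphism, with $L^2(0,L)^n\times\C^d$ in such a way that the following holds. For $W\in D(A^*)$, the trajectory $S(t)W=(p(\cdot,t),\zeta(t))$ has $p(\cdot,t)\in H^1(0,L)^n$ and
\begin{equation}\label{hyp}
\begin{cases}
p_t+\Lambda(x)p_x=M(x)p+\mathcal K_0S(t)W,\\
p^{\inn}=Qp^{\out}+F\zeta,\qquad y=Hp^{\out}+H'\zeta.
\end{cases}
\end{equation}
Here $\Lambda=\diag(\lambda_i)$, the $\lambda_i\in C^1[0,L]$ are real and nowhere zero, and any two of them are identical or differ almost everywhere. The matrix $M$ is in $L^\infty$, the operator $\mathcal K_0:X\to L^2(0,L)^n$ is compact, and $Q,F,H,H'$ are constant matrices. The trace $p_i^{\out}$ is taken at $L$ if $\lambda_i>0$ and at $0$ otherwise, and $p_i^{\inn}$ is taken at the opposite end. The \emph{total travel time} is
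\[
\tau=\ell_1+\dots+\ell_n,\qquad \ell_i=\int_0^L\frac{dx}{|\lambda_i(x)|}.
\]
\end{definition}

Equations \eqref{hyp} describe the adjoint system. The class contains the linear balance laws with such speeds and with boundary conditions $z^{\inn}=Q_1z^{\out}+B_1u$, where $Q_1$ is invertible. The variable $\zeta$ allows dynamic boundary conditions.

\begin{theorem}\label{thmB}
Let \eqref{abs} be reversible hyperbolic with total travel time $\tau$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{abs} is exactly controllable in some time, and let $T>\tau$. There are $0=t_0<\dots<t_N=T$ such that any $z_0\in X$ can be steered to any $z_1\in X$ by a control that satisfies \eqref{seq} and $\|u\|_{L^2}\le C(\|z_0\|+\|z_1\|)$.
\item[(b)] Let $D\in L^\infty(0,T;\C^{N\times N})$. If every state can be steered to $0$ in time $T$ by a control $u=D(t)\tilde u(t)$ with $\tilde u\in L^2(0,T)^N$, then
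\[
\int_0^T\rank D(t)\,dt\ge\tau .
\]
If $T<\tau$, some state cannot be steered to $0$ in time $T$ by any switching control.
\end{enumerate}
\end{theorem}

We return to the beam. Let $H^1_*=\{f\in H^1(0,L):f(0)=0\}$. The displacement $(w,\xi,s)$ and its velocity are taken in
\[
\mathcal X=\big(H^2(0,L)\cap H^1_*\big)^3\times(H^1_*)^3 .
\]
This is the space $D(\mathcal A)$ of \cite{BCL}. As there, the controls belong to $L^2(0,T)$.

\begin{theorem}\label{thmC}
Under \eqref{speeds}, the following holds for \eqref{beam}--\eqref{bc}.
\begin{enumerate}
\item[(a)] With three unrestricted controls, the beam is exactly controllable in $\mathcal X$ if $T>2\max(\tau_1,\tau_2)$. It is not null controllable in $\mathcal X$ if $T<2\max(\tau_1,\tau_2)$.
\item[(b)] If $T>2\tau_1+4\tau_2$, there are $0<t_1<t_2<T$ such that any two states of $\mathcal X$ can be joined using only $u_1$ on $(0,t_1)$, only $u_2$ on $(t_1,t_2)$ and only $u_3$ on $(t_2,T)$. If $T<2\tau_1+4\tau_2$, some state of $\mathcal X$ cannot be brought to rest by any switching control.
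\item[(c)] Let $\beta=0$, let $D$ be a constant $3\times3$ matrix of rank at most two, and let $T>0$. Some state of $\mathcal X$ cannot be brought to rest by any control $u=D\tilde u$ with $\tilde u\in L^2(0,T)^3$.
\end{enumerate}
\end{theorem}

Part (c) disproves the conjecture of \cite{BCL} in the spaces used there. Part (b) shows that one control at a time is nevertheless enough, with no loss of regularity and no exceptional lengths or speed ratios. Theorem 1.1 of \cite{BCL} is stated for every $T>0$. Part (a) shows that a lower bound on $T$ is needed, so we do not use that theorem.

For Theorem \ref{thmA} we turn the observability inequality into a convolution equation that predicts $y$ from its past. Cramer's rule then gives a predictor for each component in turn. For Theorem \ref{thmB} we reduce \eqref{hyp} to a delay equation modulo compact terms, and we distribute the prime factors of its determinant among the outputs.

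Several ingredients have precedents. Elimination with delay operators is used for networks of strings in \cite{DZ}. Exhausting the inputs one after another is the idea behind Heymann's lemma \cite{Hey}. The compactness of couplings between different speeds goes back to \cite{NRL} and is used for control in \cite{HO}. Our compactness--uniqueness step follows \cite{BLR}.

Section \ref{sec2} proves well-posedness and shows that the beam fits Definition \ref{hypdef}. Section \ref{sec3} contains the observability inequalities and the proofs of the three theorems. Section \ref{sec4} gives some final comments.

\section{Well-posedness theory}\label{sec2}

We write $\|f\|_J$ for the norm of $f$ in $L^2(J)$, and $(\sigma^hf)(t)=f(t+h)$.

\subsection{The homogeneous system}
Put $v=(w,\xi,s)^\top$ and
\[
\mathsf R=\diag(3\rho_1,3\rho_2,\rho_2),\qquad \mathsf K=\diag(3k,3b,b),\qquad \Pi=\diag(0,0,1).
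\]
Define the matrix $\mathsf P$ by $\mathsf Pv=(\xi+s,0,0)^\top$, and the stress by $\Sigma=\mathsf K(v_x+\mathsf Pv)$. The map $v\mapsto\Sigma$ is an isomorphism from $(H^1_*)^3$ onto $L^2(0,L)^3$, since inverting it means solving a linear Cauchy problem from $x=0$. We may therefore give $\mathcal H=(H^1_*)^3\times L^2(0,L)^3\times\C^3$ the norm
\[
\|(v,\psi,\zeta)\|^2=\int_0^L\big(\mathsf K^{-1}\Sigma\cdot\bar\Sigma+\gamma|s|^2+\mathsf R\psi\cdot\bar\psi\big)\,dx+\mathsf K(L)\zeta\cdot\bar\zeta .
\]
System \eqref{beam}--\eqref{bc} reads $U'=\mathcal AU+\mathcal Bu$, where $\mathcal Bu=(0,0,u)$ and
\begin{gather*}
\mathcal A(v,\psi,\zeta)=\Big(\psi,\ \mathsf R^{-1}\big(\Sigma_x-\mathsf P^\top\Sigma-\gamma\Pi v-\beta\Pi\psi\big),\ -\mathsf K(L)^{-1}\Sigma(L)\Big),\\
D(\mathcal A)=\{(v,\psi,\psi(L)):(v,\psi)\in\mathcal X\}.
\end{gather*}
We identify $D(\mathcal A)$ with $\mathcal X$. Let $\mathcal J(v,\psi,\zeta)=(v,-\psi,-\zeta)$. The next lemma follows the argument of \cite[Section 2]{BCL}.

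\begin{lemma}\label{group}
The operator $\mathcal A$ is invertible and generates a group on $\mathcal H$. Moreover, $\mathcal A^*=\mathcal J\mathcal A\mathcal J$.
\end{lemma}

\begin{proof}
The equation $\mathcal AU=(f_1,f_2,f_3)$ amounts to $\psi=f_1$, $\zeta=f_1(L)$ and
\begin{multline*}
\int_0^L\big(\Sigma\cdot(\bar\varphi_x+\mathsf P\bar\varphi)+\gamma\Pi v\cdot\bar\varphi\big)dx\\
=-\int_0^L(\mathsf Rf_2+\beta\Pi f_1)\cdot\bar\varphi\,dx-\mathsf K(L)f_3\cdot\bar\varphi(L)
\end{multline*}
for all $\varphi\in(H^1_*)^3$. The Lax--Milgram theorem gives a unique solution $v$. It has $\Sigma\in H^1$, hence $v\in H^2$.

Integration by parts gives $\operatorname{Re}\langle\mathcal AU,U\rangle=-\int_0^L\beta|\psi_3|^2dx$. For $\beta=0$ the operator is thus skew-symmetric and onto, hence skew-adjoint, and it anticommutes with $\mathcal J$. The term in $\beta$ is bounded and self-adjoint, and it commutes with $\mathcal J$. The remaining assertions follow.
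\end{proof}

We now pass to characteristic variables. Set
\[
\mathsf Z=(\mathsf{RK})^{1/2},\qquad c=\diag(c_1,c_2,c_2),\qquad
\mathsf N=\mathsf Z^{1/2}\mathsf P\mathsf Z^{-1/2}-\tfrac12\mathsf Z^{-1}\mathsf Z' .
\]
For a free solution with data in $D(\mathcal A)$, the functions $a=\mathsf Z^{1/2}\psi$ and $m=\mathsf Z^{-1/2}\Sigma$ satisfy
\[
m_t=c(a_x+\mathsf Na),\qquad a_t=c(m_x-\mathsf N^\top m)-\rho_2^{-1}\Pi\big(\beta a+\gamma\mathsf Z^{1/2}v\big).
\]
With $p^\pm=m\mp a$ and $\Omega=\frac12(\mathsf N^\top-\mathsf N)$, we obtain
\begin{equation}\label{riemann}
\begin{cases}
p^\pm_t\pm c\,p^\pm_x=\Big(\pm c\,\Omega-\dfrac{\beta}{2\rho_2}\Pi\Big)p^\pm+M_\pm p^\mp\pm\dfrac{\gamma}{\rho_2}\Pi\mathsf Z^{1/2}v,\\[2mm]
p^+(0)=p^-(0),\qquad p^-(L)=p^+(L)+2\mathsf Z(L)^{1/2}\zeta,\\[1mm]
\Sigma(L)=\mathsf Z(L)^{1/2}p^+(L)+\mathsf Z(L)\zeta,
\end{cases}
\end{equation}
with bounded matrices $M_\pm(x)$. The map $(v,\psi,\zeta)\mapsto(p^+,p^-,\zeta)$ is an isomorphism from $\mathcal H$ onto $L^2(0,L)^6\times\C^3$. The term containing $v$ is compact from $\mathcal H$ to $L^2$.

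\subsection{The nonhomogeneous system}

\begin{lemma}\label{trace}
If a group $S$ satisfies the first equation of \eqref{hyp}, then $\|p^{\out}\|_J\le C_J\|W\|$ for every bounded interval $J$ and every $W\in D(A^*)$.
\end{lemma}

\begin{proof}
By the closed graph theorem, $p\in C(\R;H^1)\cap C^1(\R;L^2)$. Let $\chi$ be affine, equal to $1$ at the outflow end $x_i$ of $p_i$ and to $0$ at the other end. Multiplying the $i$th equation by $\chi\bar p_i$ gives
\[
\frac{d}{dt}\int_0^L\chi|p_i|^2dx+|\lambda_i(x_i)|\,|p_i^{\out}|^2\le C\|S(t)W\|^2 .
\]
Integrate over $J$.
\end{proof}

The traces thus extend by density to all $W\in X$.

\begin{proposition}\label{wp}
System \eqref{abs} with $X=\mathcal H$, $A=\mathcal A$ and $B=\mathcal{AB}$ has an admissible $B$ and is reversible hyperbolic, with $\tau=2\tau_1+4\tau_2$. The output of $W$ is the tip stress $\Sigma(L,t)$ of the free solution $e^{t\mathcal A}\mathcal JW$.

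For data in $\mathcal X$ and $u\in L^2(0,T)^3$, the mild solution $U$ of \eqref{beam}--\eqref{bc} belongs to $C([0,T];\mathcal X)$, and $z=\mathcal AU$ solves this system.
\end{proposition}

\begin{proof}
In $B=\mathcal{AB}$, the operator $\mathcal A$ is extended to an isomorphism $\mathcal H\to D(\mathcal A^*)'$. We have $\mathcal B^*(v,\psi,\zeta)=\mathsf K(L)\zeta$. By Lemma \ref{group},
\[
y(t)=\mathcal B^*\mathcal A^*e^{t\mathcal A^*}W=\mathcal B^*\mathcal J\mathcal A\,e^{t\mathcal A}\mathcal JW=\Sigma(L,t).
\]
So \eqref{riemann} has the form \eqref{hyp}, with speeds $\pm c_1,\pm c_2,\pm c_2$, and Lemma \ref{trace} gives admissibility. Applying $\mathcal A$ to Duhamel's formula for $U$ gives Duhamel's formula for \eqref{abs}. Hence $\mathcal AU\in C([0,T];\mathcal H)$.
\end{proof}

Controlling the beam in $\mathcal X$ is therefore the same as controlling this system in $\mathcal H$.

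\section{Controllability properties}\label{sec3}

\subsection{Duality}
We use the classical duality between control and observation \cite{DR}, in the following form (see also \cite[Chapter 11]{TW}).

\begin{lemma}\label{dual}
Let $D\in L^\infty(0,T;\C^{N\times N})$. Every $z_0\in X$ can be steered to $0$ in time $T$ by some $u=D\tilde u$, $\tilde u\in L^2(0,T)^N$, if and only if
\[
\|S(T)W\|\le C\,\|D(T-\cdot)^*y\|_{(0,T)}\qquad\text{for all }W\in X .
\]
In that case $\tilde u$ can be chosen as a bounded linear function of $z_0$.
\end{lemma}

If $S$ is a group, the left side may be replaced by $\|W\|$. Steering $z_0-e^{-TA}z_1$ to $0$ then steers $z_0$ to $z_1$.

The next lemma deals with switching times that depend on the data.

\begin{lemma}\label{baire}
Suppose that every state can be steered to $0$ in time $T$ by a switching control, and let $\eta>0$. There are measurable sets $E_1,\dots,E_N\subset(0,T)$ such that the points lying in more than one of them form a set of measure less than $\eta$, and
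\[
\|S(T)W\|\le C\sum_j\|y_j\|_{E_j}\qquad\text{for all }W\in X .
\]
\end{lemma}

\begin{proof}
Consider the $N$-tuples of finite unions of intervals with rational endpoints, intersected with $(0,T)$, whose overlap has measure less than $\eta$. There are countably many, and every switching control is supported, component by component, in one of them.

Fix a tuple and an integer $m$. By weak compactness, the states that are steered to $0$ by a control of norm at most $m$ supported in that tuple form a closed set. By Baire's theorem one of these sets has an interior point. The subspace of states that can be steered to $0$ with the corresponding tuple is then all of $X$. Apply Lemma \ref{dual} to the diagonal matrix of indicator functions of that tuple.
\end{proof}

\subsection{Observability inequality for general systems}

\begin{proposition}\label{obsA}
Suppose that $\|S(T_0)W\|\le C\|y\|_{(0,T_0)}$ for all $W\in X$. Let the $t_j$ be as in Theorem \ref{thmA}(a), and put $I_j=(T-t_j,T-t_{j-1})$. Then
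\[
\|S(T)W\|\le C\sum_{j=1}^N\|y_j\|_{I_j}\qquad\text{for all }W\in X .
\]
\end{proposition}

\begin{proof}
Choose $\delta>0$ such that $\theta=T_0+2\delta$ satisfies $|I_j|\ge j\theta$ for all $j$. Extend every output by zero to $t<0$.

Say that an operator $P$ has \emph{delays in} $[h_1,h_2]$ if it is bounded on $L^2(\R)$, commutes with translations, and the restriction of $Pf$ to any interval $(t',t'')$ depends only on the restriction of $f$ to $(t'-h_2,t''-h_1)$. Such an operator extends to $L^2_{\mathrm{loc}}(\R)$. Under composition the delay intervals add. Scalar operators of this kind are Fourier multipliers, so they commute with each other.

\smallskip
\emph{Step 1: a translation-invariant predictor.} Let $J_0=(0,T_0)$ and $J_1=(T_0+\delta,\theta)$. Admissibility and the hypothesis give
\[
\|y\|_{J_1}\le C\|S(T_0)W\|\le C\|y\|_{J_0}.
\]
So $y|_{J_0}\mapsto y|_{J_1}$ is a well-defined bounded linear map. Extend it to a bounded operator $\Psi:L^2(J_0)^N\to L^2(J_1)^N$. We let $\Psi$ act on $L^2_{\mathrm{loc}}(\R)^N$ by restricting to $J_0$ first and extending by zero afterwards. Define
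\[
Kf=\frac1\delta\int_\R\sigma^{-h}\Psi\sigma^hf\,dh .
\]
The integrand is continuous in $h$ with values in $L^2$. It is supported in $\overline{J_1}+h$ and depends only on the restriction of $f$ to $J_0+h$. On $(t',t'')$ only the values $t'-\theta<h<t''-T_0-\delta$ contribute. Therefore
\[
\|Kf\|_{(t',t'')}\le\delta^{-1}(t''-t'+\delta)\,\|\Psi\|\,\|f\|_{(t'-\theta,\,t''-\delta)} .
\]
Summing the squares over unit intervals shows that $K$ is bounded on $L^2(\R)^N$. By construction it commutes with translations. Thus $K$ is an $N\times N$ matrix of scalar operators with delays in $[\delta,\theta]$.

For $h>0$, the function $\sigma^hy$ agrees on $(0,\infty)$ with the output of $S(h)W$. Hence $\sigma^{-h}\Psi\sigma^hy=\one_{J_1+h}\,y$. On $(\theta,\infty)$ only positive $h$ contribute, so
\begin{equation}\label{pred}
(I-K)y=0\quad\text{on }(\theta,\infty).
\end{equation}

\emph{Step 2: elimination.} Let $K^{(j)}$ be the upper left $j\times j$ block of $K$. Its entries commute, so determinants and adjugates are defined. The adjugate of $I-K^{(j)}$ has delays in $[0,(j-1)\theta]$. Also $\det(I-K^{(j)})=1-P_j$, where $P_j$ has delays in $[\delta,j\theta]$. Apply the last row of the adjugate to the first $j$ equations of \eqref{pred}. This gives
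\begin{equation}\label{elim}
y_j=P_jy_j+\sum_{i>j}R_{ji}y_i\quad\text{on }(j\theta,\infty),
\end{equation}
where the $R_{ji}$ also have delays in $[\delta,j\theta]$.

\smallskip
\emph{Step 3: induction.} Write $I_j=(a_j,a_{j-1})$, so that $0=a_N<\dots<a_0=T$. If $t\ge a_{j-1}$, then $t-j\theta\ge a_j\ge0$, and \eqref{elim} yields
\[
\|y_j\|_{(t,t+\delta)}\le C\|y_j\|_{(a_j,t)}+C\sum_{i>j}\|y_i\|_{(a_j,t)} .
\]
Use this for $t=a_{j-1},\,a_{j-1}+\delta,\dots$, as long as $t<T$. Since $a_i<a_j$ for $i>j$, we get
\[
\|y_j\|_{(a_j,T)}\le C\|y_j\|_{I_j}+C\sum_{i>j}\|y_i\|_{(a_i,T)} .
\]
By descending induction on $j$, every $\|y_j\|_{(a_j,T)}$ is at most $C\sum_i\|y_i\|_{I_i}$. Each interval $(a_j,T)$ contains $(T-T_0,T)$. Finally, the hypothesis applied to $S(T-T_0)W$ gives $\|S(T)W\|\le C\|y\|_{(T-T_0,T)}$.
\end{proof}

The optimality of $\nu$ comes from the following finite-dimensional fact.

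\begin{lemma}\label{words}
Let $Z_1,\dots,Z_N$ be disjoint sets of nonnegative integers with $\sum_j|Z_j|<\nu$. For all $\alpha\in\C^N$ outside the zero set of a nonzero polynomial, there are $V\in GL_N(\C)$ and $\varphi\in\C^N\setminus\{0\}$ such that
\[
\big(V\diag(\alpha)^m\varphi\big)_j=0\qquad\text{for all $j$ and all }m\in Z_j .
\]
\end{lemma}

\begin{proof}
Relabel so that $|Z_1|\le\dots\le|Z_N|$. Since $\sum_j|Z_j|<1+\dots+N$, there is $n$ with $|Z_n|<n$. Enlarge $Z_1,\dots,Z_n$ to mutually disjoint sets with $n-1$ elements each, and write $Z_j=\{m_{j,1}<\dots<m_{j,n-1}\}$. For $j,r\le n$ put
\[
V'_{jr}=(-1)^r\det\big(\alpha_i^m\big)_{m\in Z_j,\ i\in\{1,\dots,n\}\setminus\{r\}},
\]
an empty determinant being $1$. Take $V=\diag(V',I_{N-n})$ and $\varphi=e_1+\dots+e_n$. The components of $V\diag(\alpha)^m\varphi$ with $j>n$ vanish for all $m$. For $j\le n$ and $m\in Z_j$, the sum $\sum_rV'_{jr}\alpha_r^m$ is, up to sign, a determinant with a repeated row, so it vanishes too.

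It remains to show that $\det V'$ is a nonzero polynomial. Order the monomials lexicographically with $\alpha_n>\dots>\alpha_1$. The leading monomial of $V'_{jr}$ is
\[
\prod_{i<r}\alpha_i^{m_{j,i}}\prod_{i>r}\alpha_i^{m_{j,i-1}} .
\]
For a permutation $\pi$, the exponent of $\alpha_i$ in the leading monomial of $\prod_jV'_{j,\pi(j)}$ is therefore
\[
\sum_{j:\,\pi(j)>i}m_{j,i}+\sum_{j:\,\pi(j)<i}m_{j,i-1}.
\]
Let $i\ge2$ and suppose that $\pi^{-1}(n),\dots,\pi^{-1}(i+1)$ have been fixed. The exponent is then largest exactly when $\pi^{-1}(i)$ is the remaining index $j$ with the least $m_{j,i-1}$. This index is unique because the sets are disjoint. Hence a single permutation produces the largest monomial, and that monomial cannot cancel.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}
Part (a) follows from Lemma \ref{dual} and Proposition \ref{obsA}. For (b), fix $T_0>1$ with $\kappa T_0<\nu$.

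\smallskip
\emph{The system.} There are finitely many ordered partitions of $\{0,\dots,\nu-2\}$ into $N$ possibly empty sets. A nonzero polynomial does not vanish on the whole unit torus. So there is a real matrix $\Theta=\diag(\vartheta_r)$ such that Lemma \ref{words} applies to all these partitions with $\alpha_r=e^{i\vartheta_r}$. Let $\mathcal V$ be the resulting finite set of matrices.

Since $GL_N(\C)$ is connected, it contains a closed curve through all points of $\mathcal V$. Given $\varepsilon>0$, choose a sequence $(V_n)_{n\in\Z}$ on this curve, with $\|V_{n+1}-V_n\|\le\varepsilon$, that takes each value in $\mathcal V$ on arbitrarily long runs of consecutive indices. On $X=L^2(\R/\Z)^N$, let $\mathbf V$ multiply the $n$th Fourier coefficient by $V_n$. The norms of $\mathbf V$ and $\mathbf V^{-1}$ are bounded independently of $\varepsilon$. Define
\[
S(t)W=e^{it\Theta}W(\cdot+t),\qquad B^*W=(\mathbf VW)(0)\quad\text{for }W\in H^1(\R/\Z)^N .
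\]
The group $S$ is unitary. With $\Pi_r$ the $r$th coordinate projection, the output is
\begin{equation}\label{exout}
y(t)=\sum_{r=1}^Ne^{i\vartheta_rt}(\mathbf V\Pi_rW)(t),
\end{equation}
so $B$ is admissible.

\smallskip
\emph{Exact controllability in time $T_0$.} For a smooth periodic scalar function $f$ we have $\|[\mathbf V,f]\|\le\varepsilon\sum_n|n||\hat f(n)|$. Let $\chi\in C_c^\infty(0,T_0)$ be supported in an interval of length less than $1$. Let $\chi^\sharp$ and $f_r$ be the $1$-periodizations of $\chi$ and $\chi e^{i\vartheta_rt}$. By \eqref{exout}, the periodization of $\chi y$ is
\[
\sum_rf_r\mathbf V\Pi_rW=\mathbf V\sum_rf_r\Pi_rW+O(\varepsilon\|W\|).
\]
Since $|f_r|=|\chi^\sharp|$, it follows that
\[
\|\chi^\sharp W\|\le C\|y\|_{(0,T_0)}+C\varepsilon\|W\|,
\]
with $C$ independent of $\varepsilon$. Because $T_0>1$, there are two such functions $\chi$ whose periodizations have no common zero. Adding the two estimates and fixing $\varepsilon$ small gives $\|W\|\le C\|y\|_{(0,T_0)}$.

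\smallskip
\emph{Failure of switching.} Suppose that every state can be steered to $0$ in time $\kappa T_0$ by a switching control. The same then holds for some $T\in(\nu-1,\nu)$. Take the sets $E_j$ of Lemma \ref{baire} with $\eta=\nu-T$.

The interval $(T-\nu+1,1)$ has length $\eta$. So it contains a set of positive measure of points $t$ such that $t+\Z$ avoids the overlap of the $E_j$. For these points, $t+m\in(0,T)$ only if $0\le m\le\nu-2$. Hence there are a set $E\subset(0,1)$ of positive measure and a partition $(Z_j)$ of $\{0,\dots,\nu-2\}$ such that
\[
t\in E,\quad m\in\Z,\quad t+m\in E_j\quad\Longrightarrow\quad m\in Z_j .
\]
Let $V\in\mathcal V$ and $\varphi$ correspond to this partition. Define $W\ne0$ by $W(t)=\one_E(t)e^{-it\Theta}\varphi$ for $0<t<1$. By Lemma \ref{words}, the $j$th component of $Ve^{it\Theta}W(t)$ vanishes almost everywhere on $E_j$.

Let $n_l$ be integer midpoints of longer and longer runs on which $V_n=V$, and let $y^l$ be the output of $e^{2\pi in_l\cdot}W$. By \eqref{exout} and dominated convergence of the Fourier coefficients,
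\[
e^{-2\pi in_lt}y^l(t)\to Ve^{it\Theta}W(t)\quad\text{in }L^2(0,T)^N .
\]
Thus $\sum_j\|y^l_j\|_{E_j}\to0$, while the states have constant nonzero norm. This contradicts Lemma \ref{baire}.\qed

\subsection{Observability inequalities for hyperbolic systems}
From now on \eqref{abs} is reversible hyperbolic. For functions of time that depend linearly on $W$, we write $f_1\simeq f_2$ if $W\mapsto f_1-f_2$ is compact into $L^2(J)$ for every bounded interval $J$. We write $F_1\lesssim F_2$ if $F_1\le CF_2+\|\mathcal KW\|$ for some constant $C$ and some compact operator $\mathcal K$.

If $W_l\rightharpoonup0$, then $\zeta_l(t)\to0$ and $\mathcal K_0S(t)W_l\to0$ for every $t$. By dominated convergence, $\zeta\simeq0$, and $W\mapsto\mathcal K_0S(\cdot)W$ is compact into $L^2((0,L)\times J)^n$.

Group the indices with identical speeds into blocks, and let $M_0$ be the block diagonal part of $M$. Define
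\begin{equation}\label{gauge}
G'=\Lambda^{-1}M_0G,\qquad G(0)=I,\qquad q=G^{-1}p,\qquad g=q^{\out}.
\end{equation}
The matrix $G$ is Lipschitz, invertible and block diagonal, so it commutes with $\Lambda$. Hence
\[
q_t+\Lambda q_x=\Phi,\qquad \Phi=\tilde Mq+G^{-1}\mathcal K_0S(t)W,\qquad\tilde M=G^{-1}(M-M_0)G .
\]
The diagonal blocks of $\tilde M$ vanish. Let $G^{\inn}$ and $G^{\out}$ be obtained by evaluating each block of $G$ at its inflow or outflow end. Put $\tilde Q=(G^{\inn})^{-1}QG^{\out}$ and $\tilde H=HG^{\out}$. Then
\begin{equation}\label{bdry}
q^{\inn}\simeq\tilde Qg,\qquad y\simeq\tilde Hg .
\end{equation}

\begin{lemma}\label{delay}
Let $\Delta=\diag(\sigma^{\ell_1},\dots,\sigma^{\ell_n})-\tilde Q$ and $Y=\prod_iL^2(0,\ell_i)$. Then $\Delta g\simeq0$. Moreover, the map $W\mapsto(g_i|_{(0,\ell_i)})_i$ differs by a compact operator from a bounded surjection $\mathcal T:X\to Y$ with finite-dimensional kernel.
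\end{lemma}

\begin{proof}
Let $\theta_i(x)$ be the travel time from $x$ to the outflow end of $q_i$, so that $\theta_i'=-1/\lambda_i$. Integration along characteristics gives, for $t>0$,
\begin{equation}\label{char}
g_i(t)=g_i^0(t)+\int_0^L\frac{(\one_{\{t>0\}}\Phi_i)(x,t-\theta_i(x))}{|\lambda_i(x)|}\,dx,
\end{equation}
where $g_i^0(t)=q_i(\theta_i^{-1}(t),0)$ for $t<\ell_i$, and $g_i^0(t)=q_i^{\inn}(t-\ell_i)$ for $t>\ell_i$. The map $\mathcal TW=(g_i^0|_{(0,\ell_i)})_i$ is onto, with kernel $\{0\}\times\C^d$.

We claim that the integral in \eqref{char} is compact from $X$ to $L^2(0,T)$ for every $T$. The claim gives the second assertion. With \eqref{bdry}, it also shows that $\Delta g$ is compact on bounded intervals of positive times. Replacing $W$ by $S(-t_0)W$ then covers all bounded intervals.

The contribution of $\mathcal K_0$ is compact. Each of the other terms has the form
\[
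I(t)=\int_0^La(x)\,f(x,t-\theta_i(x))\,dx,\qquad f=\one_{(0,T)}(t)\,q_j,
\]
with $a\in L^\infty$ and $\lambda_j\ne\lambda_i$ almost everywhere. We have $\|I\|_\R\le C\|a\|_{L^2}\|W\|$. By density it suffices to treat $a\in C^1$ with compact support in the open set $\{x\in(0,L):\lambda_i(x)\ne\lambda_j(x)\}$.

Take the Fourier transform in $t$. Then $\lambda_j\hat f_x+i\omega\hat f=r$, where
\[
r(x,\omega)=\int_0^Te^{-i\omega t}\Phi_j(x,t)\,dt+q_j(x,0)-e^{-i\omega T}q_j(x,T).
\]
Both $\hat f(\cdot,\omega)$ and $r(\cdot,\omega)$ are bounded in $L^2(0,L)$ by $C\|W\|$, uniformly in $\omega$. Moreover,
\[
\partial_x\big(e^{-i\omega\theta_i}\hat f\big)=i\omega\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)e^{-i\omega\theta_i}\hat f+\frac{e^{-i\omega\theta_i}r}{\lambda_j}.
\]
One integration by parts in $\hat I(\omega)=\int_0^Lae^{-i\omega\theta_i}\hat f\,dx$ now gives $|\hat I(\omega)|\le C\|W\|/(1+|\omega|)$. So $W\mapsto I$ is bounded into $H^{1/4}(\R)$, and therefore compact into $L^2(0,T)$.
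\end{proof}

Let $\Gamma\cong\Z^r$ be the subgroup of $\R$ generated by $\ell_1,\dots,\ell_n$. Let $\mathcal R$ be the ring of finite sums $P=\sum_{h\in\Gamma}a_h\sigma^h$ with complex coefficients. It is a Laurent polynomial ring in $r$ variables, hence a Noetherian unique factorization domain of dimension $r$. For $P\ne0$ put
\[
\wid P=\max\{h:a_h\ne0\}-\min\{h:a_h\ne0\}.
\]
Widths add under multiplication. The next proposition divides the time $\tau$ among the outputs.

\begin{proposition}\label{algebra}
For every $\varepsilon>0$ there are nonzero $P_1,\dots,P_N\in\mathcal R$ and $R_{ji}\in\mathcal R$ such that
\[
\sum_{j=1}^N\wid P_j\le\tau+N\varepsilon,\qquad P_jy_j\simeq\sum_{i<j}R_{ji}y_i\quad(j=1,\dots,N).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: dividing the determinant.} The determinant of $\Delta$ is $\sigma^\tau$ plus multiples of $\sigma^h$ with $0\le h<\tau$. So it is nonzero and has width at most $\tau$.

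Let $\tilde H_1,\dots,\tilde H_N$ be the rows of $\tilde H$. For $0\le j\le N$, let $\mathcal M_j$ be the quotient of $\mathcal R^n$ by the submodule generated by the rows of $\Delta$ and by $\tilde H_1,\dots,\tilde H_j$. Let
\[
\mathfrak a_j=\{P\in\mathcal R:P\tilde H_j=0\text{ in }\mathcal M_{j-1}\}.
\]
By Cramer's rule this ideal contains $\det\Delta$. By \eqref{bdry} and Lemma \ref{delay}, every $P\in\mathfrak a_j$ gives a relation $Py_j\simeq\sum_{i<j}R_{ji}y_i$. Let $d_j$ be a greatest common divisor of the elements of $\mathfrak a_j$.

Let $\pi$ be a prime element of $\mathcal R$, with valuation $\operatorname{ord}_\pi$. The localization $\mathcal R_{(\pi)}$ is a discrete valuation ring. Over this ring, the localization of $\mathcal R/\mathfrak a_j$ has length $\operatorname{ord}_\pi d_j$. By the Smith normal form, the localization of $\mathcal M_0$ has length $\operatorname{ord}_\pi\det\Delta$. Lengths add in the localized exact sequences
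\[
0\to\mathcal R/\mathfrak a_j\to\mathcal M_{j-1}\to\mathcal M_j\to0 .
\]
Hence $\sum_j\operatorname{ord}_\pi d_j\le\operatorname{ord}_\pi\det\Delta$ for every $\pi$. So $d_1\cdots d_N$ divides $\det\Delta$, and $\sum_j\wid d_j\le\tau$.

\smallskip
\emph{Step 2: the remaining factor is arbitrarily short.} Write $\mathfrak a_j=d_j\mathfrak b_j$. It suffices to find a nonzero element of the ideal $\mathfrak b_j$ of width at most $\varepsilon$, since its product with $d_j$ can serve as $P_j$. If $\mathfrak b_j=\mathcal R$, take $1$.

Otherwise, note that prime ideals of height one are principal, so none of them contains $\mathfrak b_j$. Thus $r\ge2$ and $\dim\mathcal R/\mathfrak b_j\le r-2$. In a finitely generated commutative $\C$-algebra of dimension $e$, the products of at most $m$ generators span a space of dimension $O(m^e)$, see \cite[Chapter 9]{CLO}.

Fix a basis of $\Gamma$, and consider the $(2m+1)^r$ elements $h\in\Gamma$ whose coordinates lie in $[-m,m]$. The corresponding $\sigma^h$ span a space of dimension $O(m^{r-2})$ modulo $\mathfrak b_j$. As real numbers, these $h$ lie in an interval of length $O(m)$. So some interval of length $\varepsilon$ contains at least $c_\varepsilon m^{r-1}$ of them, with $c_\varepsilon>0$. For large $m$, a nontrivial linear combination of those $\sigma^h$ belongs to $\mathfrak b_j$, and its width is at most $\varepsilon$.
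\end{proof}

The next lemma removes the compact remainder.

\begin{lemma}\label{cu}
Suppose that no eigenvector of $A^*$ lies in $\ker B^*$. Let $I_j'$ and $I_j$ be nonempty bounded open intervals with $\overline{I_j'}\subset I_j$. If $\|W\|\lesssim\sum_j\|y_j\|_{I_j'}$, then $\|W\|\le C\sum_j\|y_j\|_{I_j}$.
\end{lemma}

\begin{proof}
For $\delta>0$ so small that $I_j'+(-\delta,\delta)\subset I_j$ for all $j$, let
\[
\mathcal N_\delta=\{W\in X:y_j=0\text{ on }I_j'+(-\delta,\delta)\text{ for all }j\}.
\]
By the assumed estimate these spaces are finite-dimensional. They are nonincreasing in $\delta$, so $\mathcal N_\delta=\mathcal N_{\delta'}$ for some $\delta<\delta'$. For $|h|<\delta'-\delta$ we have $S(h)\mathcal N_{\delta'}\subset\mathcal N_\delta$. Hence $\mathcal N_\delta$ is invariant under the whole group.

If it were nonzero, it would contain an eigenvector $W$ of $A^*$, with output $e^{\lambda t}B^*W$. Each component of this output vanishes on an interval, so $B^*W=0$, which is excluded. Thus $W\mapsto(y_j|_{I_j})_j$ is injective.

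If the conclusion failed, there would be unit vectors $W_l$ whose images under this map tend to $0$. Injectivity forces $W_l\rightharpoonup0$. The compact term in the assumed estimate then tends to $0$, which is a contradiction.
\end{proof}

For the negative results we transfer observability to the exact delay equation. For $f\in Y$, let $\mathcal Ef$ be the solution of $\Delta\mathcal Ef=0$ on $(0,\infty)$ whose $i$th component equals $f_i$ on $(0,\ell_i)$.

\begin{lemma}\label{reduced}
Let $D\in L^\infty(0,T;\C^{N\times N})$, and suppose that $\|W\|\le C\|Dy\|_{(0,T)}$ for all $W\in X$. Then, for some compact operator $\mathcal K$ on $Y$,
\begin{equation}\label{red}
\|f\|_Y\le C\|D\tilde H\mathcal Ef\|_{(0,T)}+\|\mathcal Kf\|\qquad\text{for all }f\in Y .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{delay}, the difference $g-\mathcal{ET}W$ solves the delay equation with initial values and right-hand side that depend compactly on $W$. Proceeding in steps of length $\min_i\ell_i$, we see that it is compact into $L^2(0,T)^n$. By \eqref{bdry}, the map $W\mapsto y-\tilde H\mathcal{ET}W$ is compact into $L^2(0,T)^N$. Now take for $W$ the image of $f$ under a bounded right inverse of $\mathcal T$.
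\end{proof}

\subsection{Proof of Theorem \ref{thmB}}
(a) Apply Proposition \ref{algebra} with $\tau+N\varepsilon<T$. Choose the $t_j$ so that $t_j-t_{j-1}>\wid P_j$. Put $I_j=(T-t_j,T-t_{j-1})$, and choose open intervals $I_j'$ with $\overline{I_j'}\subset I_j$ and $|I_j'|>\wid P_j$.

For every bounded interval $J$ there is a bounded interval $J'$ such that
\begin{equation}\label{prop}
\|f\|_J\le C\big(\|f\|_{I_j'}+\|P_jf\|_{J'}\big)\qquad\text{for all }f\in L^2_{\mathrm{loc}}(\R).
\end{equation}
This is clear if $P_j$ has one term. Otherwise, solve for the term with the largest shift. This expresses $f(t)$ through a translate of $P_jf$ and finitely many values $f(t-h)$ with $\delta\le h\le\wid P_j$, for some $\delta>0$. So the bound extends to the right of $I'_j$ in steps of length $\delta$. The term with the smallest shift extends it to the left.

By \eqref{prop}, Proposition \ref{algebra} and induction on $j$, we have
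\[
\|y_j\|_J\lesssim\sum_{i\le j}\|y_i\|_{I_i'}\qquad\text{for every bounded interval }J .
\]
Exact controllability gives $\|W\|\le C\|y\|_{(0,T_0)}$ for some $T_0$. Hence $\|W\|\lesssim\sum_j\|y_j\|_{I_j'}$, and no eigenvector of $A^*$ lies in $\ker B^*$. Lemmas \ref{cu} and \ref{dual} complete the proof of (a).

\smallskip
(b) Replacing $D(t)$ by $D(T-t)^*$ does not change the integral of the rank. So by Lemmas \ref{dual} and \ref{reduced} we may assume \eqref{red}.

Extend $D$, $f_i$ and $\mathcal Ef$ by zero to $\R$. Then $(\mathcal Ef)_i(t)=f_i(t)+(\tilde Q\mathcal Ef)_i(t-\ell_i)$ for almost all $t$. Iterating, we find a finite set $\Gamma_0\subset\Gamma$ and constant matrices $a_h$ such that
\[
\tilde H\mathcal Ef(t)=\sum_{h\in\Gamma_0}a_hf(t-h)\qquad\text{for }t<T .
\]
Fix a finite set $\Gamma_1\subset\Gamma$. Let $t\notin\Gamma$ be such that all points of $t+\Gamma$ are Lebesgue points of $D$. Almost every real $t$ has these properties. Consider families of vectors $\alpha_h\in\C^n$, $h\in\Gamma$, such that $\alpha_{h,i}=0$ unless $h\in\Gamma_1$ and $t+h\in(0,\ell_i)$. We claim that the equations
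\begin{equation}\label{fiber}
D(t+h')\sum_{h\in\Gamma_0}a_h\alpha_{h'-h}=0,\qquad h'\in\Gamma_1+\Gamma_0,
\end{equation}
force $\alpha=0$. Indeed, for small $\delta$ the functions
\[
f^\delta=\delta^{-1/2}\sum_h\alpha_h\one_{(t+h,\,t+h+\delta)}
\]
belong to $Y$ and have norm $|\alpha|$. They tend weakly to $0$ as $\delta\to0$. By \eqref{fiber} and the Lebesgue point property, $D\tilde H\mathcal Ef^\delta\to0$ in $L^2$. So \eqref{red} gives $\alpha=0$.

Comparing the number of unknowns in \eqref{fiber} with the ranks of the equations, we get
\[
\sum_{h\in\Gamma_1}\sum_{i=1}^n\one_{(0,\ell_i)}(t+h)\le\sum_{h'\in\Gamma_1+\Gamma_0}\rank D(t+h').
\]
Integration over $t\in\R$ yields $|\Gamma_1|\,\tau\le|\Gamma_1+\Gamma_0|\int_0^T\rank D$. When $\Gamma_1$ runs through large cubes in $\Gamma\cong\Z^r$, the ratio $|\Gamma_1+\Gamma_0|/|\Gamma_1|$ tends to $1$. This proves the rank inequality.

Finally, suppose that switching controls steer every state to $0$ in time $T$. By Lemma \ref{baire}, the argument just given applies to $D=\diag(\one_{E_j})$. It yields $\tau\le T+N\eta$ for every $\eta>0$, so $T\ge\tau$.\qed

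\subsection{Proof of Theorem \ref{thmC}}
We work with the system of Proposition \ref{wp}, and put $\tau_3=\tau_2$. The blocks of $c$ are $\{1,2,3\}$ if $c_1\equiv c_2$, and $\{1\},\{2,3\}$ otherwise. Let $\Omega_0$ be the block diagonal part of $\Omega$. By \eqref{riemann}, the matrix in \eqref{gauge} is $G=\diag(G_+,G_-)$, where
\[
G_\pm'=\Big(\Omega_0\mp\frac{\beta}{2\rho_2c_2}\Pi\Big)G_\pm,\qquad G_\pm(0)=I .
\]
Put $\mu=G_-(L)^{-1}G_+(L)$ and $\mathsf H=\mathsf Z(L)^{1/2}G_+(L)$. Both are invertible and block diagonal. If $\beta=0$, then $G_+=G_-$ and so $\mu=I$.

Write $g=(g^+,g^-)=(q^+(L),q^-(0))$. Then $\tilde Hg=\mathsf Hg^+$, and $\Delta g\simeq0$ reads
\begin{equation}\label{beamdelay}
g_j^+(t+\tau_j)\simeq g_j^-(t),\qquad g_j^-(t+\tau_j)\simeq(\mu g^+)_j(t),\qquad j=1,2,3 .
\end{equation}
In particular,
\begin{equation}\label{round}
g_j^+(t+2\tau_j)\simeq(\mu g^+)_j(t).
\end{equation}
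For $g=\mathcal Ef$ these relations are equalities for $t>0$. Prescribing $f\in Y$ is then the same as prescribing each $g_j^+$ on $(0,2\tau_j)$, with equality of norms.

\smallskip
(a) Let $T>2\max(\tau_1,\tau_2)$. Take an open interval $I'$ of length $2\max(\tau_1,\tau_2)$ whose closure lies in $(0,T)$. Since $\mathsf H$ is invertible, $\|g^+\|_{I'}\lesssim\|y\|_{I'}$. Within a block the $\tau_j$ are equal and $\mu$ is invertible. So \eqref{round} propagates this bound in both directions of time. With \eqref{beamdelay} we get $\|g\|_J\lesssim\|y\|_{I'}$ for every bounded interval $J$. Lemma \ref{delay} then gives $\|W\|\lesssim\|y\|_{I'}$.

To apply Lemma \ref{cu}, suppose that $\mathcal A(v,\psi,\zeta)=\lambda(v,\psi,\zeta)$ with $\Sigma(L)=0$. By Lemma \ref{group} we may assume $\lambda\ne0$. The last component of the equation gives $\zeta=0$. Hence $\lambda v(L)=\psi(L)=0$. So $(v,\Sigma)$ solves a linear first-order differential system with zero data at $L$, and it vanishes. Since $\mathcal A^*=\mathcal{JAJ}$, no eigenvector of $\mathcal A^*$ lies in $\ker B^*$. Lemmas \ref{cu} and \ref{dual} now give exact controllability.

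Next let $T<2\tau_j$ for some $j$. Prescribe $g_j^+$ on $(0,2\tau_j)$ with support in $(T,2\tau_j)$, and let the other data be zero. Then $\tilde H\mathcal Ef=0$ on $(0,T)$. Such $f$ form an infinite-dimensional space, so \eqref{red} fails for $D=I$. Hence null controllability fails.

\smallskip
(b) By (a) and Proposition \ref{wp}, Theorem \ref{thmB} applies with $N=3$ and $\tau=2\tau_1+4\tau_2$.

\smallskip
(c) Here $\mu=I$. Choose $\varphi\ne0$ with $D^*\mathsf H\varphi=0$. By Dirichlet's approximation theorem there are $\omega_l\to\infty$ such that $e^{2i\omega_l\tau_j}\to1$ for $j=1,2$. Let $f^l\in Y$ correspond to the data $g_j^+(t)=\varphi_je^{i\omega_lt}$ on $(0,2\tau_j)$. The $f^l$ have constant nonzero norm and tend weakly to $0$.

Each component $g^+_j$ of $\mathcal Ef^l$ is $2\tau_j$-periodic. Therefore $g^+-\varphi e^{i\omega_lt}\to0$ uniformly on $(0,T)$, and so $D^*\tilde H\mathcal Ef^l\to0$ in $L^2(0,T)^3$. Thus \eqref{red} fails for $D^*$. Lemmas \ref{reduced} and \ref{dual} give the conclusion.\qed

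\section{Final comments}\label{sec4}

For a linear system with finitely many admissible inputs, operating the inputs one at a time costs time but does not destroy null controllability. The worst possible factor is $N(N+1)/2$. For reversible hyperbolic systems the factor is at most $N$, because Theorem \ref{thmB}(b) with $D=I$ gives $\tau\le NT_0$. We close with one consequence and two open questions.

\begin{itemize}
\item \textit{Rapid decay.} The second question in \cite{BCL} concerns rapid stabilization. The Gramian method of Komornik \cite{Kom} and Urquiza \cite{Urq} can be used with the schedule of Theorem \ref{thmB}(a). Let $D(t)$ be the $T$-periodic diagonal matrix of indicator functions of that schedule, and let $\omega>0$ exceed the growth bound of $S(-t)$. Define
\[
\langle\mathcal G(t)W,W\rangle=\int_0^\infty e^{-2\omega h}\,|D(t+h)B^*S(-h)W|^2\,dh .
\]
These periodic operators are uniformly bounded and coercive, because $(t,t+2T)$ contains a full period. Let $W_0=\mathcal G(0)^{-1}z_0$. For the control $u(t)=-e^{-2\omega t}D(t)B^*S(-t)W_0$, Duhamel's formula gives $z(t)=e^{-2\omega t}\mathcal G(t)S(-t)W_0$. Along this trajectory,
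\[
u(t)=-D(t)B^*\mathcal G(t)^{-1}z(t),\qquad\|z(t)\|\le C_\omega e^{-\omega t}\|z_0\|,
\]
where the trace $B^*$ is understood in $L^2_{\mathrm{loc}}$. In this sense the beam can be given any decay rate in $\mathcal X$ with one control active at a time.

\item \textit{Infinitely many switches.} Our lower bounds do not cover controls that switch infinitely often on sets chosen after the initial state is known. We do not know whether such controls can be faster.

\item \textit{Irreversible boundary conditions.} Theorem \ref{thmA}(a) applies to null controllable hyperbolic systems that do not generate a group. The proof of Theorem \ref{thmB} does not, and the optimal switching time of such systems remains to be found.
\end{itemize}

\end{document}
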